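# How Far Rational Closure Extends: A Classification of Languages of Situated Conditionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational closure rests on two facts: a consistent knowledge base has a unique minimal model, and this model can be queried with polynomially many propositional entailment checks. Both facts carry over to negated conditionals and to situated conditionals. We determine exactly how far they extend. We consider all propositional languages that contain the situated conditionals, consist of Boolean combinations of them, and are closed under substitution. The semantics has one, two or unboundedly many layers of plausibility, one layer being the usual ranked semantics.

Such a language has unique minimal models if and only if each of its statements is equivalent to a conjunction of *situated rules*, a restricted kind of Horn clause. In that case minimal entailment is $\Theta_2^p$-complete, and it is the only single-model entailment satisfying four postulates. In every other case minimal entailment is $\Pi_2^p$-complete and, once negated conditionals are allowed, no single-model entailment can both respect the knowledge base and be indifferent to the names of atoms.

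As an application we consider revision operators on ranked interpretations that are definable by conditionals, keep the set of possible worlds, and satisfy success and the first two Darwiche–Pearl postulates. Among these, only lexicographic revision yields nested conditionals with unique minimal models.

## 1. Introduction

Rational closure [17, 21] answers a query by consulting the model of the knowledge base in which every world is as typical as possible. That such a model exists is a property of the language. Booth and Paris [6] showed that rational closure extends to negated conditionals. Casini, Meyer and Varzinczak [9] extended it to *situated conditionals* $\alpha\mathrel{|\!\sim}_\gamma\beta$, which combine expectations with counterfactuals. They remarked on how unexpected it is that the reduction to propositional reasoning survives too. On the other hand, adding a typicality operator destroys uniqueness [4].

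These results concern individual languages and give no criterion for a new one. Very similar extensions can behave differently.

**Example 1.1.** Consider the following statements.

(a) If dodos, had they survived, would typically not fly, then they would typically nest on the ground.

(b) If penguins typically do not fly, then dodos typically do not fly.

Each is an implication between two conditionals. We shall see that statements of the form (a) can be added to a knowledge base at no cost. Admitting the form (b) destroys unique minimal models and makes minimal entailment $\Pi_2^p$-complete.

We classify all substitution-closed languages lying between the situated conditionals and their Boolean combinations (Theorem 5.3). Four questions turn out to have the same answer.

- Does every consistent knowledge base have a unique minimal model?
- Can every statement be written with situated rules (Definition 3.2)?
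- When negated conditionals are added, is there *any* way of choosing one model of each consistent knowledge base that does not depend on the names of atoms?
- Can minimal entailment be decided with polynomially many propositional checks? (Here we assume that the polynomial hierarchy does not collapse.)

So this family has a largest member with a rational closure. It is strictly richer than conditionals together with their negations. The third question mentions no notion of minimality, so changing the preference between models cannot move the boundary. Inside the boundary, four postulates determine the closure uniquely. In particular, they characterise ordinary rational closure.

Section 2 fixes the semantics, and Section 3 introduces situated rules. Section 4 treats the existence and uniqueness of entailment, and Section 5 its complexity. Section 6 applies the classification to iterated belief revision. Sections 7 and 8 discuss earlier work and open questions. The three longer proofs are given in Appendix A.

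## 2. Formal background

A *signature* $P$ is a finite set of atoms, drawn from an infinite supply. We identify a valuation of $P$ with the conjunction of literals describing it. Given a condition on valuations, $[\,\cdot\,]$ denotes a formula whose models are the valuations meeting that condition.

### 2.1. Layered interpretations

Fix a *depth* $D\in\{1,2,\omega\}$. The *proper ranks* are the pairs $\langle b,i\rangle$ of natural numbers with $b<D$, ordered lexicographically. One further rank, $\infty$, lies above them. We call $b$ the *layer* and $i$ the *position* of $r=\langle b,i\rangle$. We write $\lfloor r\rfloor=b$, $\lfloor\infty\rfloor=\infty$ and $0=\langle0,0\rangle$.

Put $r+1=\langle b,i+1\rangle$. Put $r+\omega=\langle b+1,0\rangle$ if $b+1<D$, and $r+\omega=\infty$ otherwise. Both operations fix $\infty$ and are monotone.

**Definition 2.1 (Interpretation).** An *interpretation* over $P$ is a function $E$ from the valuations of $P$ to ranks that takes the value $0$. We let $E(\varphi)$ be the least rank of a model of $\varphi$, and $\infty$ if there is none. We call $\varphi$ *possible* in $E$ if $E(\varphi)\ne\infty$.

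**Definition 2.2 (Satisfaction).** $E$ *falsifies* $\alpha\mathrel{|\!\sim}_\gamma\beta$ if $E(\alpha\wedge\gamma\wedge\neg\beta)=E(\alpha\wedge\gamma)$, and this rank is proper and lies in the layer of $E(\gamma)$. Otherwise $E$ *satisfies* the conditional. We omit the subscript $\top$.

For $D=1$ this is the ranked semantics of [17], with $\alpha\mathrel{|\!\sim}_\gamma\beta$ meaning $\alpha\wedge\gamma\mathrel{|\!\sim}\beta$. For $D=2$ it is the semantics of [9], restricted to consistent epistemic interpretations. There layer 0 holds the plausible valuations and layer 1 the counterfactual ones. The case $D=\omega$ formalises the refinement suggested at the end of [9].

We use two abbreviations, whose meaning follows from Definition 2.2:

$$\varphi\prec\psi\ :=\ (\varphi\vee\psi)\mathrel{|\!\sim}_{\varphi\vee\psi}\neg\psi\quad\text{holds iff}\quad E(\psi)\ge E(\varphi)+1;$$

$$\varphi\ll\psi\ :=\ \psi\mathrel{|\!\sim}_{\varphi\vee\psi}\bot\quad\text{holds iff}\quad E(\psi)\ge E(\varphi)+\omega.$$

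Also, $\psi\mathrel{|\!\sim}_\psi\bot$ says that $\psi$ is impossible.

Two interpretations are *similar* if they have the same possible valuations, order them in the same way, and group them into layers in the same way. Equivalently, they agree on $u\prec v$ and $u\ll v$ for all valuations $u,v$. Similar interpretations satisfy the same conditionals.

Unlike [9], we allow gaps between ranks. The *compression* of $E$ renumbers the occupied layers, and the occupied positions in each layer, consecutively from $0$. It is similar to $E$ and pointwise below it. An interpretation equal to its compression is *convex*.

### 2.2. Languages and minimal models

**Definition 2.3 (Language).** A *statement* is a Boolean combination of situated conditionals. A *language* is a set $\mathcal L$ of statements that contains all situated conditionals and is closed under uniform substitution of propositional formulas for atoms. We write $\mathcal L^\neg$ for $\mathcal L$ together with all negated conditionals.

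Over a given signature there are finitely many similarity classes, and each is described by a statement. Statements therefore express every similarity-invariant property of interpretations over that signature.

A *knowledge base* $K$ is a finite set of statements, given with a signature containing their atoms. It is *consistent* if it has a model. Models are ordered pointwise. This order is well-founded, so every model lies above a minimal one, and a unique minimal model is a least model. Minimal models are convex, so allowing gaps does not change them. $K$ *minimally entails* a statement if all minimal models of $K$ satisfy it.

Write $E_1\sqcap E_2$ for the pointwise minimum. For a substitution $\sigma$, put $E^\sigma(u)=E(\sigma u)$. Then $E$ satisfies $\sigma\theta$ iff $E^\sigma$ satisfies $\theta$. The map $E\mapsto E^\sigma$ is monotone and commutes with $\sqcap$. When $\sigma$ is the identity on a smaller signature, we call $E^\sigma$ the *marginal* of $E$ on it.

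## 3. Situated rules

**Definition 3.1 (Min-closure).** A statement is *min-closed* if $E_1\sqcap E_2$ satisfies it whenever $E_1$ and $E_2$ do.

By the last paragraph, this property does not depend on the signature and passes to substitution instances. Negated conditionals are min-closed, because each of the conditions for falsification in Definition 2.2 is preserved by $\sqcap$.

**Definition 3.2 (Situated rule).** A *situated rule* is a statement
$$C_1\wedge\dots\wedge C_k\ \rightarrow\ (\alpha\mathrel{|\!\sim}_\gamma\beta),\qquad k\ge0,$$
in which each premise $C_j$ has one of the following forms, for some formula $\delta$:

1. $\top\mathrel{|\!\sim}\delta$ (an expectation);
2. $\delta\mathrel{|\!\sim}\bot$ (a belief);
3. $\delta\mathrel{|\!\sim}_\delta\bot$ (a necessity);
4. $\delta\mathrel{|\!\sim}_\gamma\bot$ (a belief in the situation of the head);
5. $\alpha\mathrel{|\!\sim}_\gamma\delta$ (a conditional with the antecedent and situation of the head).

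Thus a rule may consult the agent's global attitudes, and its attitudes at the place where the head is evaluated. Every conditional is a rule with no premises. The following lemma restates Definition 2.2.

**Lemma 3.1.** *Let $x=E(\alpha\wedge\gamma\wedge\neg\beta)$. Then $E$ violates the rule above iff $x$ is proper, $E(\alpha\wedge\gamma)\ge x$, $\lfloor E(\gamma)\rfloor\ge\lfloor x\rfloor$, and each premise meets the condition for its form:*

1. $E(\neg\delta)>0$;
2. $\lfloor E(\delta)\rfloor>0$;
3. $E(\delta)=\infty$;
4. $\lfloor E(\delta\wedge\gamma)\rfloor>\lfloor x\rfloor$;
5. $E(\alpha\wedge\gamma\wedge\neg\delta)>x$.

**Proposition 3.1.** *Situated rules are min-closed.*

*Proof.* Suppose $E=E_1\sqcap E_2$ violates a rule. One of $E_1,E_2$ gives $\alpha\wedge\gamma\wedge\neg\beta$ the same rank $x$ as $E$ does. With $x$ fixed, all conditions in Lemma 3.1 are lower bounds on ranks. They pass from $E$ to that interpretation, which therefore violates the rule. ∎

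The converse says that the five forms of premise are exhaustive.

**Theorem 3.1.** *A statement is min-closed iff it is equivalent to a finite conjunction of situated rules.*

**Example 3.1.** Statement (a) of Example 1.1 is the rule $(\mathsf d\mathrel{|\!\sim}_{\mathsf d}\neg\mathsf f)\to(\mathsf d\mathrel{|\!\sim}_{\mathsf d}\mathsf g)$. Statement (b) is $(\mathsf p\mathrel{|\!\sim}\neg\mathsf f)\to(\mathsf d\mathrel{|\!\sim}\neg\mathsf f)$, and it is not min-closed. Let $E_1$ give $\bar{\mathsf p}\mathsf d\mathsf f$ rank $0$ and $\mathsf p\bar{\mathsf d}\mathsf f$ rank $\langle0,1\rangle$. Let $E_2$ give $\mathsf p\bar{\mathsf d}\bar{\mathsf f}$ rank $0$. All other ranks are $\infty$. The premise fails in $E_1$ and the head holds in $E_2$, but $E_1\sqcap E_2$ satisfies the premise and falsifies the head.

**Example 3.2.** The rule $(\top\mathrel{|\!\sim}p)\to(\top\mathrel{|\!\sim}q)$ is not equivalent to any set of conditionals and negated conditionals. It fails in the interpretation $T$ that puts the $p$-valuations at position 0 of layer 0 and the others at position 1. It holds in the constant interpretation, which falsifies every conditional false in $T$. It also holds in the refinement of $T$ that puts $pq$ strictly first, which satisfies every conditional true in $T$. Hence every conditional or negated conditional implied by the rule is true in $T$.

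## 4. Reasoning with situated rules

### 4.1. Unique minimal models

**Theorem 4.1.** *Every consistent knowledge base in a language $\mathcal L$ has a unique minimal model iff every statement of $\mathcal L$ is min-closed.*

*Proof.* Suppose all statements of a consistent $K$ are min-closed. For each valuation choose a model of $K$ giving it the least rank available. The minimum of these finitely many models is the least model.

Conversely, let $\theta\in\mathcal L$ have models $T_1,T_2$ over $P$ such that $M=T_1\sqcap T_2$ is not a model. We build a knowledge base $K_0$ from $\theta$ by adding conditionals that impose $M$ as a lower bound. If $M(u)=\infty$, add $u\mathrel{|\!\sim}_u\bot$. If $M(u)=\langle b,i\rangle\ne0$, add the links of the chain
$$\top=a_0\ll a_1\ll\dots\ll a_b\prec a_{b+1}\prec\dots\prec a_{b+i}=u,$$
whose intermediate terms are fresh atoms. Put $c(a_j)=\langle j,0\rangle$ for $j\le b$, and $c(a_j)=\langle b,j-b\rangle$ for $j>b$. By induction, every model of $K_0$ gives $a_j$ rank at least $c(a_j)$. Its marginal on $P$ is therefore at least $M$.

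For $T\in\{T_1,T_2\}$, let $\widehat T(v)$ be the maximum of $T(v|_P)$ and the ranks $c(a)$ of the fresh atoms $a$ true in $v$. Then $\widehat T$ has marginal $T\ge M$, and $\widehat T(a)=c(a)$ for each fresh $a$. So $\widehat T$ is a model of $K_0$.

A least model of $K_0$ would have a marginal that is at least $M$ and at most both $T_1$ and $T_2$. That marginal would be $M$, which falsifies $\theta$. Hence $K_0$ has at least two minimal models. ∎

When these conditions hold, we call entailment by the least model *minimal closure*, following [9].

### 4.2. Postulates for entailment

One might try to handle other languages by choosing a model in some other way. An *entailment operator* for $\mathcal L$ is a function $F$ assigning to each consistent knowledge base in $\mathcal L$ a convex interpretation over its signature. The consequences of $K$ are the statements true in $F(K)$. For $D=1$, the use of a single model amounts to requiring a rational consequence relation [17].

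In the following postulates, $K$ and $K'$ have the same signature.

- **(Inclusion)** $F(K)$ is a model of $K$.
- **(Renaming)** If a permutation of the atoms maps the set $K$ to itself, then it fixes $F(K)$.
- **(Invariance)** If a permutation of the valuations maps the models of $K$ onto those of $K'$, then it maps $F(K)$ to $F(K')$.
- **(Cumulativity)** If $F(K)$ satisfies $K'$, then $F(K\cup K')=F(K)$.
- **(Strictness)** $\lfloor F(K)(u)\rfloor\le\lfloor E(u)\rfloor$ for every valuation $u$ and every model $E$ of $K$.

Renaming is a weak consequence of Invariance. For $D=1$, Strictness says that a formula is concluded to be impossible only if it is impossible in all models, as in the Strict Entailment postulate of [4]. For $D=2$, it says the same of both beliefs and necessities. Whenever minimal closure exists it satisfies all five postulates, as is immediate from its being given by the least model.

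Outside the rule languages, the first two postulates are already incompatible in the presence of negated conditionals.

**Theorem 4.2.** *If $\mathcal L$ contains a statement that is not min-closed, then no entailment operator for $\mathcal L^\neg$ satisfies Inclusion and Renaming.*

*Proof.* Let $\theta$ have models $T_1,T_2$ over $P$ such that $T_1\sqcap T_2$ is not a model. Add a disjoint copy of $P$, write valuations as pairs $(u,v)$, and let $\pi$ exchange the two copies. Define
$$E_1(u,v)=\max\{T_1(u),T_2(v)\},\qquad E_2(u,v)=\max\{T_2(u),T_1(v)\},\qquad G=E_1\sqcap E_2.$$
Then $\pi$ exchanges $E_1$ and $E_2$. The marginals of $E_1,E_2,G$ on $P$ are $T_1,T_2,T_1\sqcap T_2$. So $E_1$ and $E_2$ satisfy $\theta$, and $G$ does not.

For a valuation $w$, put $\hat w=w\vee\pi w$. We have
$$E_1(\hat w)=E_2(\hat w)=G(\hat w)=G(w).$$
Let $K_1$ contain $\theta$. For all $w,w'$, let it also contain whichever of $\hat w\prec\hat w'$ and its negation holds in $G$, and likewise for $\ll$. Both $E_1$ and $E_2$ satisfy $K_1$. Hence $K=K_1\cup\pi K_1$ is consistent, and $\pi$ maps it to itself.

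By the two postulates, $N=F(K)$ would be a model of $K$ fixed by $\pi$. Then $N(\hat w)=N(w)$ for all $w$, so $N$ and $G$ agree on all $w\prec w'$ and $w\ll w'$. They are thus similar, although only $N$ satisfies $\theta$. ∎

For rule languages, on the other hand, the postulates leave no choice. Negated conditionals are not needed for this.

**Theorem 4.3.** *If every statement of $\mathcal L$ is min-closed, then minimal closure is the only entailment operator for $\mathcal L$ satisfying Inclusion, Invariance, Cumulativity and Strictness.*

Taking $D=1$ and the language of conditionals gives a characterisation of rational closure that does not mention a preference between models.

**Remark 4.1.** Theorem 4.2 fails with $\mathcal L$ in place of $\mathcal L^\neg$. Let $\mathcal L$ be generated by the statement "if $E(p)=0$ and $E(q)>0$, then $E(q)=\infty$". It is not min-closed: take one model in which only $p\bar q$ is possible, and another in which $\bar p\bar q$ alone has rank $0$ and $q$ is possible.

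However, all its instances hold in every $\{0,\infty\}$-valued interpretation. Conditionals remain true when all nonzero ranks are changed to $\infty$. So every consistent knowledge base in $\mathcal L$ has a least $\{0,\infty\}$-valued model. Choosing that model satisfies all the postulates except Strictness. Restricted to conditionals, the same operator shows that Strictness is needed in Theorem 4.3.

## 5. Computing entailment

We consider the following problem: given a knowledge base promised to lie in $\mathcal L$ and a statement, decide whether the statement is minimally entailed. Recall that $\Theta_2^p$ is polynomial time with logarithmically many NP queries.

Let $\varphi_1=\top,\varphi_2,\dots,\varphi_k$ include the formulas $\gamma$, $\alpha\wedge\gamma$ and $\alpha\wedge\gamma\wedge\neg\beta$ for every conditional in the input. The *profile* of $E$ is the tuple $r=(E(\varphi_j))_{j\le k}$. It determines the truth of all input statements. For any tuple $r$ of ranks, put
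$$E_r(v)=\max\{r_j : v\text{ satisfies }\varphi_j\}.$$
If $E$ has profile $r$, then $E_r\le E$. Since also $E_r(\varphi_j)\ge r_j$, the interpretation $E_r$ has profile $r$ too.

Call $r$ *feasible* if it is the profile of a model of $K$ and its proper entries have both coordinates below $k$.

**Lemma 5.1.** *Feasibility is in NP. The profiles of the minimal models of $K$ are exactly the pointwise minimal feasible tuples.*

*Proof.* To verify feasibility, check the bounds, check that $r_1=0$, and evaluate $K$ on $r$. For each proper $r_j$, guess a model $v$ of $\varphi_j$ with $E_r(v)=r_j$. Such guesses exist exactly when $E_r$ has profile $r$.

A minimal model with profile $r$ equals $E_r$ and is convex. It takes at most $k$ values, so $r$ is feasible. If $r'\le r$ is feasible, then $E_{r'}\le E_r$ is a model, and so $r'=r$.

Conversely, let $r$ be a minimal feasible tuple. A minimal model below $E_r$ has a feasible profile $r'\le r$. Hence $r'=r$. ∎

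**Theorem 5.1.** *If every statement of $\mathcal L$ is min-closed, minimal entailment for $\mathcal L$ is $\Theta_2^p$-complete.*

*Proof.* One NP query tests consistency. For consistent $K$ there is a least feasible tuple, by Theorem 4.1 and Lemma 5.1. Give $\langle b,i\rangle$ weight $kb+i$ and $\infty$ weight $k^2$. The least tuple is then the only feasible tuple of minimum total weight, and that weight is at most $k^3$. Binary search finds it with $O(\log k)$ queries. One more query asks whether a feasible tuple of that weight satisfies the given statement.

When all situations are $\top$, truth depends only on layer 0, and the problem is ordinary rational closure. Eiter and Lukasiewicz [12] proved that this problem, in the form of z-entailment, is $\Theta_2^p$-hard. ∎

**Theorem 5.2.** *If some statement of $\mathcal L$ is not min-closed, minimal entailment for $\mathcal L$ is $\Pi_2^p$-complete. Hardness holds for queries consisting of a single conditional.*

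We can now collect the results.

**Theorem 5.3 (Classification).** *Let $D\in\{1,2,\omega\}$ and let $\mathcal L$ be a language. The following are equivalent.*

1. *Every consistent knowledge base in $\mathcal L$ has a unique minimal model.*
2. *Every statement of $\mathcal L$ is min-closed.*
3. *Every statement of $\mathcal L$ is equivalent to a finite conjunction of situated rules.*
4. *Some entailment operator for $\mathcal L^\neg$ satisfies Inclusion and Renaming.*

*If they hold, minimal entailment is $\Theta_2^p$-complete, and minimal closure is the only operator for $\mathcal L$ satisfying Inclusion, Invariance, Cumulativity and Strictness. If they fail, minimal entailment is $\Pi_2^p$-complete.*

*Proof.* Theorems 3.1 and 4.1 give the equivalence of the first three conditions. If (2) holds for $\mathcal L$, it holds for $\mathcal L^\neg$, and minimal closure witnesses (4). Theorem 4.2 gives the converse. The remaining claims are Theorems 4.3, 5.1 and 5.2. ∎

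In the second case, a reduction to polynomially many propositional checks would collapse the polynomial hierarchy to $\Delta_2^p$. The criterion itself can be tested with a single such check.

**Proposition 5.1.** *Deciding whether a given statement is min-closed is coNP-complete.*

*Proof.* A counterexample is given by the profiles $r,r'$ of two models such that the statement is false on $\min(r,r')$. Compressing their $2k$ entries jointly preserves this and brings all coordinates below $2k$. The two profiles are then verified as in Lemma 5.1.

For hardness, given $\varphi$, take a fresh atom $p$ and the statement
$$(\top\mathrel{|\!\sim}\neg(\varphi\wedge p))\ \vee\ (\top\mathrel{|\!\sim}\neg(\varphi\wedge\neg p)).$$
If $\varphi$ is unsatisfiable, it is valid. If $w$ satisfies $\varphi$, consider the two interpretations whose only possible valuations are $w\wedge p$ and $w\wedge\neg p$ respectively. Both are models, and their minimum is not. ∎

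## 6. Situations as revisions

A situation can be read as a revision that precedes the evaluation of a conditional. The authors of [9] ask for this connection to be investigated. We determine which definable revision policies are compatible with rational closure. In this section $D=1$.

A *revision operator* assigns to each interpretation $R$ and formula $\gamma$ an interpretation $R*\gamma$ over the same signature. We require the following.

- **(Possibility)** $R$ and $R*\gamma$ have the same possible valuations.
- **(Success)** If $\gamma$ is possible in $R$, then $R*\gamma$ satisfies $\top\mathrel{|\!\sim}\gamma$.
- **(C1), (C2)** The order among the models of $\gamma$ is unchanged, and so is the order among the models of $\neg\gamma$ [10].

The operator is *definable* if there is a statement $\theta$ in three atoms such that, for all $R,\alpha,\beta,\gamma$,
$$R*\gamma\text{ satisfies }\alpha\mathrel{|\!\sim}\beta\quad\text{iff}\quad R\text{ satisfies }\theta(\alpha,\beta,\gamma).$$
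By the Ramsey test, $\theta(\alpha,\beta,\gamma)$ is the nested conditional "if $\gamma$, then if $\alpha$, then $\beta$". Let $\mathcal L_*$ be the language generated by $\theta$.

The three standard qualitative operators are definable. For each of them, $\theta$ says "if $C$ holds then $\alpha\mathrel{|\!\sim}\beta$, and otherwise $\alpha\wedge\gamma\mathrel{|\!\sim}\beta$", where $C$ is:

- $\alpha\wedge\gamma\mathrel{|\!\sim}\bot$ for *lexicographic* revision [20], which puts all possible models of $\gamma$ before all models of $\neg\gamma$;
- $\gamma\mathrel{|\!\sim}\neg\alpha$ for *natural* revision [7];
- $(\gamma\mathrel{|\!\sim}\neg\alpha)\wedge(\alpha\mathrel{|\!\sim}\neg\gamma)$ for *restrained* revision [5].

**Theorem 6.1.** *For a definable revision operator $*$, the language $\mathcal L_*$ has unique minimal models iff $*$ is lexicographic.*

*Proof.* For lexicographic revision, $\theta$ is equivalent to the conjunction of the rules $\alpha\wedge\gamma\mathrel{|\!\sim}\beta$ and $(\alpha\wedge\gamma\mathrel{|\!\sim}\bot)\to(\alpha\mathrel{|\!\sim}\beta)$. So Theorem 5.3 applies.

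Conversely, suppose $\theta$ is min-closed. Write $\varphi\prec^\gamma\psi$ for the instance of $\theta$ saying that $\varphi\prec\psi$ holds after revision by $\gamma$. By Possibility, it holds whenever $\psi$ is impossible.

*Step 1.* Let $y\neq y^*$ be models of $\neg\gamma$ with $R(y^*)=0$, and let $x$ be a possible model of $\gamma$. We claim that $R$ satisfies $x\prec^\gamma y$. Obtain $R_1$ from $R$ by making all models of $\gamma$ except $x$ impossible. Obtain $R_2$ from $R$ by making $y$ impossible. Both are interpretations, since $y^*$ keeps rank $0$. The statement holds in $R_1$ by Success and Possibility, and in $R_2$ by Possibility. It therefore holds in $R_1\sqcap R_2=R$.

*Step 2.* Suppose $*$ is not lexicographic. Then $x\prec^\gamma y$ fails in some $R$, for possible models $x$ of $\gamma$ and $y$ of $\neg\gamma$. Add a fresh atom, which splits each valuation into two copies. Let $R^+$ give each copy its old rank, except that one copy $x'$ of $x$ receives $R(x)+1$. The marginal of $R^+$ is $R$, so $x\prec^\gamma y$ still fails.

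Hence, in $R^+*\gamma$, some copy $y'$ of $y$ is ranked no higher than either copy of $x$. By (C1), $x'$ stays strictly above the other copy of $x$. So $R^+$ satisfies $y'\prec^\gamma x'$.

Let $R'$ have the other copy of $y$ as its only possible valuation. It too satisfies $y'\prec^\gamma x'$, and hence so does $R^+\sqcap R'$. But Step 1 shows that $R^+\sqcap R'$ satisfies $x'\prec^\gamma y'$. As $x'$ and $y'$ are both possible, this is a contradiction. ∎

For every other definable operator, including natural and restrained revision, Theorems 4.2 and 5.2 apply to $\mathcal L_*$. When $\alpha\wedge\gamma$ is possible, the remaining operator evaluates the nested conditional as $\alpha\wedge\gamma\mathrel{|\!\sim}\beta$. This is how [9] treats plausible situations, so within this class that choice is forced by unique minimal models.

## 7. Related work

Rational closure is due to Lehmann and Magidor [17], who also established its cumulativity and other global properties. Its description by a least ranking is due to Pearl [21] and to Giordano et al. [13]. The closest extensions are those of Booth and Paris [6] and of Casini, Meyer and Varzinczak [9]. Both languages fall on the positive side of Theorem 5.3. A recent application of situated conditionals to standpoint logic [18] excludes outer negation and disjunction from its knowledge bases.

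Booth et al. [4] prove an impossibility theorem for Propositional Typicality Logic, and we borrow several postulates from their list. Their theorem concerns one language, whereas ours characterise a boundary within a family of languages. Neither result subsumes the other, since typicality sentences are not in general determined by marginals. The class of single-model entailments is studied in [8]. Theorem 4.3 shows that, in the ranked setting, any such entailment other than rational closure must give up one of our four postulates.

Several ideas come from outside conditional reasoning. The pattern of Theorems 3.1 and 4.1 recalls the link between Horn theories and initial models [19]. That closure under minimum gives least solutions is well known in constraint satisfaction [15], and the use of a symmetric instance in Theorem 4.2 is modelled on polymorphism arguments from that field [2].

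Bodirsky, Chen and Wrona [1] describe the min-closed relations definable over $(\mathbb Q,<)$ by clauses comparing one variable with several others. Those clauses correspond to rules with premises of form 5. Theorem 3.1 extends their description to a scale with layers and distinguished least and greatest ranks, which is the source of the other four forms.

The binary search in Theorem 5.1 is a standard technique, and the lower bound there is from [12]. The $\Pi_2^p$-hardness of minimal-model reasoning is known for circumscription [11], where there is also a dichotomy theorem [16], and for a description logic of typicality [14]. Theorem 5.2 derives it from any failure of min-closure. Other characterisations of lexicographic revision appear in [3, 20].

## 8. Concluding remarks

Among substitution-closed languages of Boolean combinations of situated conditionals, the rule languages are exactly those with a rational closure. The same boundary governs impartial single-model entailment with negated conditionals and, unless the polynomial hierarchy collapses, reducibility to propositional reasoning. It explains why the constructions of [6] and [9] succeed, and it supplies a test for further proposals.

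Our results are propositional and concern ordinal statements. They do not cover conditionals with numerical strengths, or description logics. We also leave open whether Theorem 4.2 holds without negated conditionals when Invariance, Cumulativity and Strictness are all assumed.

## Appendix A. Proofs

**Theorem 3.1.** *A statement is min-closed iff it is equivalent to a finite conjunction of situated rules.*

*Proof.* One direction follows from Proposition 3.1. For the other, let $\theta$ be min-closed, and let $n$ be the number of valuations of its signature. There are finitely many similarity classes. It therefore suffices to find, for each non-model $T$, a rule that is violated by $T$ and true in every model of $\theta$.

*Spreading $T$.* Replace $T$ by a similar interpretation with the following properties. Every proper value has a position divisible by $n$. Every proper value other than $0$ has a positive position. If $D=\omega$, every occupied layer is divisible by $n$. Let $H$ exceed both coordinates of every proper value of $T$.

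There is a valuation $u$, with $x=T(u)$ proper, such that
$$\text{no model }E'\ge T\text{ of }\theta\text{ has }E'(u)=x.\tag{$*$}$$
Otherwise we could choose such a model for each valuation of proper rank. The minimum of these models would be $T$, and $T$ would satisfy $\theta$.

*The rule.* Put $\gamma=[\lfloor T\rfloor\ge\lfloor x\rfloor]$ and $\alpha=[T\ge x]$. Take the head $\alpha\mathrel{|\!\sim}_\gamma\neg u$ and one premise of each of the forms 1–5, with $\delta$ respectively equal to
$$[T=0],\qquad[\lfloor T\rfloor>0],\qquad[T=\infty],\qquad[\lfloor T\rfloor>\lfloor x\rfloor],\qquad[T\le x].$$
By Lemma 3.1, $T$ violates this rule. Suppose a model $E$ of $\theta$ violates it too. Then $y=E(u)$ is proper, and the lemma gives, for every valuation $v$:

- (a) $T(v)>0$ implies $E(v)>0$, and $T(v)=\infty$ implies $E(v)=\infty$;
- (b) $\lfloor T(v)\rfloor>0$ implies $\lfloor E(v)\rfloor>0$;
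- (c) $T(v)\ge x$ implies $E(v)\ge y$, and likewise with both inequalities strict;
- (d) $\lfloor T(v)\rfloor\ge\lfloor x\rfloor$ implies $\lfloor E(v)\rfloor\ge\lfloor y\rfloor$, and likewise with both inequalities strict.

If $x>0$, then $y>0$ by (a). If $x=0$, then (c) makes $y$ the least value of $E$, so $y=0$. In the same way, (b) and (d) show that $\lfloor x\rfloor=0$ iff $\lfloor y\rfloor=0$. We now move the proper values of $E$ to obtain a similar interpretation $E'$ contradicting $(*)$.

*New layers.* If $D\le2$, then $\lfloor x\rfloor=\lfloor y\rfloor$, and no layer moves. If $D=\omega$, keep layer 0 and send layer $\lfloor y\rfloor$ to $\lfloor x\rfloor$. Send the occupied layers strictly between $0$ and $\lfloor y\rfloor$, in order, to the layers immediately below $\lfloor x\rfloor$. There are fewer than $n$ of them, and $\lfloor x\rfloor\ge n$ if there are any, so they fit above layer 0. Send the occupied layers above $\lfloor y\rfloor$, in order, to layers at least $H$.

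Whenever $E(v)$ is proper, so is $T(v)$, and the new layer of $v$ is at least $\lfloor T(v)\rfloor$. For layer 0 this follows from (b), and for layer $\lfloor y\rfloor$ from (d). For an intermediate layer, (d) gives $\lfloor T(v)\rfloor<\lfloor x\rfloor$, and hence $\lfloor T(v)\rfloor\le\lfloor x\rfloor-n$. A higher layer is either the last layer, when $D=2$, or has been sent to at least $H$.

*New positions.* Keep the value $0$ and send $y$ to $x$. Send the nonzero values below $y$ in its layer, in order, to the positions immediately below that of $x$. There are fewer than $n$ of them, and the position of $x$ is at least $n$ if there are any, so they receive positive positions. Give all remaining proper values positions at least $H$, preserving their order. The resulting $E'$ is similar to $E$, so it satisfies $\theta$, and $E'(u)=x$.

It remains to check that $E'(v)\ge T(v)$. This is trivial if $E(v)=\infty$. If $E(v)=0$, it follows from (a). If $E(v)=y$, it follows from (c). If $E(v)$ is a nonzero value below $y$ in its layer, then (c) gives $T(v)<x$. So $T(v)$ lies in a lower layer than $x$, or at least $n$ positions below it. In every other case, $E'(v)$ has position at least $H$ and layer at least $\lfloor T(v)\rfloor$.

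Thus $E'\ge T$, contradicting $(*)$. ∎

**Theorem 4.3.** *If every statement of $\mathcal L$ is min-closed, then minimal closure is the only entailment operator for $\mathcal L$ satisfying Inclusion, Invariance, Cumulativity and Strictness.*

*Proof.* Let $F$ satisfy the postulates, and let $M$ be the least model of a consistent $K$. List the proper values of $M$ as $0=r_0<\dots<r_m$, and put $S_j=[M\ge r_j]$. By convexity, $r_{j+1}$ is either $r_j+1$ or $r_j+\omega$.

Let $K_M$ contain the link $S_j\prec S_{j+1}$ in the first case and $S_j\ll S_{j+1}$ in the second. Let it also contain the conditional saying that $[M=\infty]$ is impossible. Then $M$ satisfies $K_M$. By induction, every model of $K_M$ gives $S_j$ rank at least $r_j$. So $M$ is the least model of $K_M$.

*Claim 1: $F(K_M)=M$.* By Inclusion and Strictness, $F(K_M)$ gives every valuation the same layer as $M$ does. Every permutation of the valuations that fixes $M$ preserves the set of models of $K_M$. By Invariance, $F(K_M)$ therefore takes a single proper value $f_j$ on $[M=r_j]$. The links give $\min_{i\ge j}f_i<\min_{i>j}f_i$ for $j<m$, and so $f_0<\dots<f_m$. Thus $F(K_M)$ is similar to $M$. Both are convex, so they are equal.

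*Claim 2: $N=F(K)$ satisfies $K_M$.* By Inclusion, $N\ge M$. By Strictness, $N$ gives every valuation the same layer as $M$ does. Hence $N$ satisfies the impossibility statement and all $\ll$-links.

Suppose a link $S_j\prec S_{j+1}$ fails. Then some valuation $w$ with $M(w)>r_j$ has $N(w)=N(S_j)=:y$. Here $y\ge r_j$, and $y$ lies in the layer of $r_j$. If $j=0$, then $y=0$, contradicting $N\ge M$. So $j>0$.

Obtain $M'$ from $M$ by taking the values at least $r_j$ in the layer of $r_j$ and adding a constant to their positions, large enough that they all exceed $y$. Then $M'$ is similar to $M$, so $G=M'\sqcap N$ is a model of $K$. Outside $S_j$ we have $G=M$. On $S_j$ we have $G\ge y$, with $G(w)=y$.

The values of $G$ below $y$ are therefore exactly $r_0,\dots,r_{j-1}$. Since $y$ is in the layer of $r_j$, the compression of $G$ gives $w$ rank $r_j<M(w)$. This contradicts the leastness of $M$ and proves the claim.

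By Claim 2 and Cumulativity, $F(K\cup K_M)=F(K)$. By Claim 1, $F(K_M)$ satisfies $K$, so Cumulativity also gives $F(K\cup K_M)=M$. Hence $F(K)=M$. ∎

**Theorem 5.2.** *If some statement of $\mathcal L$ is not min-closed, minimal entailment for $\mathcal L$ is $\Pi_2^p$-complete. Hardness holds for queries consisting of a single conditional.*

*Proof.* By Lemma 5.1, entailment fails iff some feasible tuple falsifies the query and has no feasible tuple strictly below it. This is a $\Sigma_2^p$ condition, which gives membership.

For hardness, Theorem 4.1 supplies a fixed knowledge base $K_0$ in $\mathcal L$ with two distinct minimal models $N,N'$. Exchanging them if necessary, choose a valuation $h$ with $N(h)<N'(h)$. We reduce from the $\Pi_2^p$-complete problem of evaluating
$$\Psi=\forall x_1\dots x_n\,\exists y_1\dots y_m\ \varphi,\qquad n\ge1.$$

For each of the $2n$ literals $\ell$ over $x_1,\dots,x_n$, take a copy $K_\ell$ of $K_0$ over its own fresh atoms. Let $h_\ell$ be the corresponding copy of $h$. With one more fresh atom $z$, put
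$$\rho=\bigwedge_{i}(h_{x_i}\vee h_{\neg x_i}),\qquad\tau=\varphi\wedge\bigwedge_\ell(\ell\to h_\ell),\qquad K=\{\rho\prec z\}\cup\bigcup_\ell K_\ell.$$
The signature also includes the atoms $x_i$ and $y_j$. The query is $\tau\prec z$. This instance is computable in polynomial time, and $K$ lies in $\mathcal L$.

*The minimal models of $K$.* Given a minimal model $N_\ell$ of each $K_\ell$, put $G(v)=\max_\ell N_\ell(v_\ell)$, where $v_\ell$ is the restriction of $v$ to the atoms of $K_\ell$. Define
$$G^+(v)=\begin{cases}G(v)&\text{if }z\text{ is false in }v,\\ \max\{G(v),\,G(\rho)+1\}&\text{otherwise.}\end{cases}$$
Then $G^+$ agrees with $G$ on formulas not containing $z$. It has marginals $N_\ell$, and $G^+(z)=G(\rho)+1$. So it is a model of $K$.

For any model $E$ of $K$, choose minimal models $N_\ell$ below its marginals. Then $E\ge G$ and $E(z)\ge E(\rho)+1\ge G(\rho)+1$, so $E\ge G^+$. Distinct interpretations $G^+$ are incomparable, because their marginals are minimal. They are therefore exactly the minimal models of $K$.

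*The query.* $G^+$ satisfies $\tau\prec z$ iff $G(\tau)\le G(\rho)$. Write $t_\ell=N_\ell(h_\ell)$. Since the copies have disjoint signatures and each $N_\ell$ takes the value $0$,
$$G(\rho)=\max_i\min\{t_{x_i},t_{\neg x_i}\},\qquad G(\tau)=\min_{a}\ \max_{\ell\text{ true in }a}t_\ell.$$
Here $a$ ranges over the assignments to $x_1,\dots,x_n$ that extend to a model of $\varphi$, and an empty minimum is $\infty$.

Suppose $\Psi$ is true. For any choice of the $N_\ell$, let $a$ make true, for each $i$, a literal with the smaller value $t_\ell$. This assignment extends to a model of $\varphi$, so $G(\tau)\le G(\rho)$. The query is thus minimally entailed.

Suppose $\Psi$ is false, and let $a^*$ be an assignment with no such extension. Take $N_\ell$ to be the copy of $N$ if $\ell$ is true in $a^*$, and the copy of $N'$ otherwise. Then $G(\rho)=N(h)$. Every extendable assignment differs from $a^*$, so $G(\tau)\ge N'(h)>G(\rho)$. The query fails in this minimal model. ∎
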